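# Monotonicity Preserving Robust Filters for Time Series with Trends

Claude

*Autonomous unpublished manuscript*

We ask whether a moving window filter can remove spikes from linear trends and also turn every monotonic series into a monotonic series. Weighted repeated medians with symmetric bell-shaped weights cannot, once they remove five or more spikes. For equidistant observations and a window of at least 2k+2 points, we prove that a monotonicity preserving filter removing k spikes exists if and only if the delay is at least k. Centered windows thus permit the maximal breakdown point, whereas order preserving filters stop at 25%. Our filter is regression and scale equivariant, computable in polynomial time, and has the smallest Lipschitz constant among all filters removing k spikes. A second version, for centered windows, also reproduces every signal made of linear pieces longer than half the window. For centered windows, both can be tuned to have asymptotic breakdown point 50% and full asymptotic efficiency at a linear signal with Gaussian white noise.

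KEY WORDS: Signal extraction; Repeated median; Monotonicity; Exact fit; Breakdown point.

## 1 Introduction

A filter used for monitoring should not report a fall when the measurements have never fallen. The running median (Tukey 1977) meets this demand, since it leaves monotonic series unchanged. It also removes spikes and keeps level shifts (Gallagher and Wise 1981). Its exact removal of spikes, however, requires a locally constant signal.

To deal with trends, Davies, Fried and Gather (2004) fit a line to each window by the repeated median (RM) of Siegel (1982). Fried, Einbeck and Gather (2007) extend this to the weighted repeated median (WRM). With the target time at zero, it is

$$
\tilde\beta=\operatorname{med}_j\ \tilde w_j\diamond\Big(\operatorname{med}_{i\ne j}\ \tilde w_i\diamond\frac{y_i-y_j}{i-j}\Big),\qquad
\tilde\mu=\operatorname{med}_i\ w_i\diamond(y_i-i\tilde\beta), \tag{1}
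$$

where $w\diamond y$ gives the value $y$ the weight $w$. These filters are meant for extracting monotonic trends, but they can destroy monotonicity. At times $-2,\dots,2$, the noise-free ramp $y_t=\min(t,0)$ has the values $-2,-1,0,0,0$. The centered RM of width 31 returns

$$-2,\ -1,\ -4,\ 0,\ 0 .$$

The depth of this false dip grows in proportion to the width.

We investigate whether such reversals are the price of removing spikes from trends. The answer depends on the delay $\tilde m$, the number of observations in the window after the target time. Suppose the window is long enough to remove $k$ spikes from every line. For inputs with increments in $[0,1]$, the smallest achievable worst-case fall of the output is then exactly

$$\max\{k-\tilde m,\ 0\}.$$

Reversals are therefore unavoidable in online filtering. In retrospective filtering they can be avoided without any loss of breakdown point. The usual way to guarantee monotonic output is to make the estimate nondecreasing in each observation. We show that this requires delay $2k$, so a different mechanism is needed.

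Section 2 treats the WRM and defines the new filters. Section 3 proves the result on the delay, the preservation of shifts and the optimality of the Lipschitz constants. Section 4 deals with efficiency and Section 5 with computation. Section 6 concludes.

## 2 Monotonicity preserving filtering

We first state the requirements and check them for weighted repeated medians. We then define two new filters and relate them to earlier proposals.

### 2.1 Requirements

We write $[i:j]$ for the *block* of integers $i,\dots,j$. The window is $I=[-m:\tilde m]$, with $0\le\tilde m\le m$ and width $n=m+\tilde m+1$. Online filtering means $\tilde m=0$, and retrospective filtering means $\tilde m=m$. A *filter* is any map $F:\mathbb R^I\to\mathbb R$. Its output at time $t$ is $F_t=F((y_{t+i})_{i\in I})$. We say that $F$

- is *equivariant* if $F(cy+p)=cF(y)+p(0)$ for all real $c$ and all lines $p$;
- *removes $k$ spikes* if $F(y)=p(0)$ whenever $y$ agrees with a line $p$ at all but at most $k$ points of $I$;
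- *preserves monotonicity* if nondecreasing series have nondecreasing output and nonincreasing series have nonincreasing output;
- is *order preserving* if $F(y)\le F(y')$ whenever $y_i\le y_i'$ for all $i$.

Order preserving filters preserve monotonicity, because successive windows of a monotonic series are ordered. We measure violations of monotonicity by the *reversal*

$$
R(F)=\sup\{F_s-F_t:\ s\le t,\ \text{all increments of the series lie in }[0,1]\}.
$$

Throughout we assume

$$k\ge1,\qquad n\ge 2k+2. \tag{2}$$

No filter on a shorter window removes $k$ spikes. For $n\le 2k$, divide the window between two different constants. For $n=2k+1$, take two lines crossing at a point of $I\setminus\{0\}$ and put $k$ further observations on each. The largest possible value, $k=\lfloor n/2\rfloor-1$, is that of the standard RM.

Let $a_t$ and $b_t$ be the smallest and the largest of the increments $y_{s+1}-y_s$ with $t-m\le s\le t+\tilde m$. We will establish the *increment condition*

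$$a_t\le F_{t+1}-F_t\le b_t\qquad\text{for all series and all }t, \tag{3}$$

which implies preservation of monotonicity. Condition (3) passes from finitely many filters to their maximum, minimum and median. It also passes from $F$ to its *dual* $F^*(y)=-F(-y)$.

### 2.2 Weighted repeated medians

As in Fried et al. (2007), a weighted median which is not unique is taken to be the midpoint of the interval of solutions.

**Proposition 1** *Let $F$ be a retrospective WRM filter whose two sets of weights are positive, symmetric and nonincreasing in $|i|$. If $F$ removes $k$ spikes, then*

$$R(F)\ge \tfrac12\lceil k/2\rceil-1 .$$

*In particular, $F$ does not preserve monotonicity if $k\ge5$.*

**Proof of Proposition 1.** Reflecting time changes the sign of $\tilde\beta$. Hence $\tilde\beta=0$ whenever $y_i=y_{-i}$ for all $i$.

The set $J=\{i:|i|<\lceil k/2\rceil\}$ has at most $k$ points, so $F$ vanishes at its indicator vector. The slope estimate for this vector is zero. It follows that $J$ carries less than half of the total level weight.

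Now let $y_t=\min(t,0)$. At time 0, subtracting the line $i/2$ leaves the symmetric data $-|i|/2$. By equivariance,

$$F_0=-\tfrac12\operatorname{med}_i\, w_i\diamond|i|\le-\tfrac12\lceil k/2\rceil .$$

At time $-1$, the window positions $i\le1$ lie on the line $i-1$. Their slope weight exceeds that of the other positions by $\tilde w_0+2\tilde w_1$. They keep a strict majority when any one of them is omitted, since $\tilde w_j\le\tilde w_0$. Their inner medians, and hence $\tilde\beta$, equal 1. They also have a strict majority of the level weight, so $F_{-1}=-1$. □

For the standard RM, the same calculation gives $F_{-1}=-1$ and $F_0=-\lceil m/2\rceil/2$.

### 2.3 Chord filters

Suppose that $k$ and a further integer $h$ satisfy

$$k\le\min(m,\tilde m),\qquad \max(m,\tilde m,k+1)<h\le n-k, \tag{4}$$

and put $d=h-k-1\ge1$. For $i<j$, the *chord* $\ell_{ij}$ is the line through $(i,y_i)$ and $(j,y_j)$. Its value at the target time is

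$$\ell_{ij}(0)=\frac{jy_i-iy_j}{j-i}.$$

We call the pair $i<j$ *admissible* if $i\le0\le j$ or $j-i\ge d$. Thus short chords are not used for extrapolation. The observations on or below the line with level $u$ and slope $\gamma$ form the set

$$S(u,\gamma)=\{i\in I:\ y_i\le u+\gamma i\}.$$

A possibly empty set $G\subset I$ *certifies* the level $u$ if

- **(C1)** $\ell_{ij}(0)\le u$ for every admissible pair in $G$, and
- **(C2)** for every real $\gamma$, we have $|S(u,\gamma)|\ge k+1$ or $|G\cup S(u,\gamma)|\ge h$.

A certificate is evidence that no line passing above $(0,u)$ fits all but $k$ observations. Define

$$U(y)=\inf\{u:\ \text{some }G\text{ certifies }u\}. \tag{5}$$

A set certifying $u$ certifies every larger level. The empty set certifies $u=\max_i y_i$, because $S(u,\gamma)$ then contains $[-m:0]$ or $[0:\tilde m]$. If $u$ is below all $y_i$ and all $\ell_{ij}(0)$, then (C1) forces $|G|\le d$, and (C2) fails at $\gamma=0$. So $U$ is finite. We also note that

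$$\text{if }G\text{ certifies }u\text{ and }|G|\le d,\text{ then }\emptyset\text{ certifies }u, \tag{6}$$

since $h-d=k+1$.

Let $Z=\sum_{i\in I}v_iy_i$ be a moving average with $v_i\ge0$, $\sum v_i=1$ and $\sum iv_i=0$. Any normalized symmetric weights on $[-\tilde m:\tilde m]$ will do. For $\tilde m\ge k$, the *chord filter* is

$$T=\operatorname{med}(U,\ U^*,\ Z),\qquad\text{with } h=n-k. \tag{7}$$

Here (4) follows from (2) and $\tilde m\ge k$.

### 2.4 A shift preserving version

Let $\tilde m=m$, so that (2) means $1\le k\le m-1$. For $g=0,\dots,m$ we define two quantities:

- $N_g(y)$ is the infimum of all $u$ such that, for every $\gamma$, the set $S(u,\gamma)$ contains a block of $g+1$ points including 0.
- $\rho_g(y)$ is the smallest roughness of a block of $m+1-g$ points in $I$.

The *roughness* of a block is the maximum of $|y_i-(y_{i-1}+y_{i+1})/2|$ over its interior points. It is zero if there are none. We have $y_0=N_0\le N_1\le\dots\le N_m\le\max_i y_i$. Put

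$$A=\min_{0\le g\le m}\ \max\{N_g,\ y_0+\kappa\rho_g\},\qquad \kappa=\frac{k}{m-k}.$$

The *shift preserving chord filter* is

$$T^\circ=\operatorname{med}\big(U,\ U^*,\ \operatorname{med}(A,A^*,Z)\big),\qquad\text{with } h=m+1. \tag{8}$$

This choice of $h$ also satisfies (4).

### 2.5 Alternative approaches

Preservation of monotonicity by linear kernel smoothers is studied by Mukerjee (1988) and Pinelis (2020). Weighted medians and the LULU smoothers of Rohwer (2005) preserve monotonicity and are robust, but they are not regression equivariant. Robust isotonic regression (Álvarez and Yohai 2011) has a different purpose, as it makes every fit monotonic.

The closest robust filters are the modified repeated medians of Bernholt, Fried, Gather and Wegener (2006) and the hybrids of Fried, Bernholt and Gather (2006). They improve the treatment of shifts within trends, with a breakdown point of about 25% in the case of the predictive hybrid. We know of no earlier filter shown both to remove spikes from all lines and to preserve monotonicity.

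Several ingredients of our construction have precedents. The values $\ell_{ij}(0)$ are the pairwise intercepts of Siegel (1982). Counting observations below all lines through a point is the idea of halfspace depth (Tukey 1975). Clipping an estimate between two robust bounds is used in the LUM smoothers of Hardie and Boncelet (1993). High breakdown together with full efficiency is known from Gervini and Yohai (2002), among others. The distinction between order preserving and monotonicity preserving schemes is classical for conservation laws (Godunov 1959, Harten 1983). What is new here is the coupling of chords and counts in (C1) and (C2), which lets a certificate survive the movement of the window.

## 3 Analytical properties

We assume (4) whenever $U$ appears. Statements on $T$ refer to $\tilde m\ge k$, and statements on $T^\circ$ refer to $\tilde m=m$.

### 3.1 Equivariance and removal of spikes

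**Proposition 2**

*a) If at least $h$ observations lie on a line $p$, then $U(y)\le p(0)\le U^*(y)$.*

*b) The filters $U$, $U^*$, $T$ and $T^\circ$ remove $k$ spikes.*

*c) The filters $T$ and $T^\circ$ are equivariant.*

**Proof of Proposition 2.** a) The set of these observations certifies $p(0)$. Applying this to $-y$ gives the second inequality.

b) Let $P=\{i:y_i=p(i)\}$ have at least $n-k\ge h$ points. By a), $U(y)\le p(0)$. Suppose that $G$ certifies some $u<p(0)$, and let $\gamma$ be the slope of $p$. Then $S(u,\gamma)$ is disjoint from $P$ and has at most $k$ points. By (C2), $G\cup S(u,\gamma)$ has at least $h$ points, of which at most $k$ are outside $P$. Hence $|G\cap P|\ge h-k=d+1$.

The smallest and the largest element of $G\cap P$ therefore form an admissible pair. Its chord is $p$, contradicting (C1). So $U(y)=p(0)$. By duality $U^*(y)=p(0)$, and the claims for $T$ and $T^\circ$ follow.

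c) Adding a line $p$ to the data adds $p(0)$ to all chord values. If we also add $p(0)$ to $u$, the family of sets $S(u,\gamma)$, $\gamma\in\mathbb R$, is unchanged. Roughness is unchanged as well. Thus $U$, $A$, $Z$ and their duals increase by $p(0)$. They are all positively homogeneous. Changing the sign of the data turns each into minus its dual, so the medians (7) and (8) change sign. □

### 3.2 Preservation of monotonicity

The next result is the main step. A certificate can lose a point when the window moves. We show that raising the level by the largest increment makes up for this loss.

**Proposition 3** *The filters $U$, $U^*$ and $T$ satisfy the increment condition (3).*

**Proof of Proposition 3.** It suffices to treat $U$ at $t=0$. Write $a=a_0$ and $b=b_0$. We prove $U_1\le U_0+b$ using only (4), which is symmetric in $m$ and $\tilde m$. Applied to the reflected series $(y_{1-s})_s$ and the reflected window, this inequality gives $U_0\le U_1-a$.

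Let $G$ certify $u$ at time 0. We have to certify $u+b$ at time 1. We keep the original time indices and write

$$S(\gamma)=S(u,\gamma),\qquad S'(\gamma)=\{i\in I+1:\ y_i\le u+b+\gamma(i-1)\}.$$

Since $y_{i+1}\le y_i+b$ for $i\in I$, we have

$$S(\gamma)+1\subset S'(\gamma)\qquad\text{for all }\gamma, \tag{9}$$

$$S(\gamma)\setminus\{-m\}\subset S'(\gamma)\qquad\text{for }\gamma\le b, \tag{10}$$

$$[1:\tilde m+1]\subset S'(\gamma)\qquad\text{for }\gamma\ge b,\text{ provided }y_1\le u+b. \tag{11}$$

If $|G|\le d$, then (6) and (9) show that the empty set certifies $u+b$ at time 1. So let $|G|\ge d+1$. We show that $G'=G\setminus\{-m\}$ is a certificate at time 1.

*Step 1: condition (C1).* We need $\ell_{ij}(1)\le u+b$ for all pairs in $G'$ with $i\le1\le j$ or $j-i\ge d$. Every chord has slope at most $b$. Hence the inequality holds for every pair in $G$ which was admissible at time 0.

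The remaining pairs have $i=1$, and then $\ell_{ij}(1)=y_1$. In this case the point 1 also belongs to a pair in $G$ which was admissible at time 0. We can take $(\min G,1)$ if $\min G\le0$, and $(1,\max G)$ otherwise. The chord of that pair has value $y_1$ at time 1, so $y_1\le u+b$.

*Step 2: condition (C2) for $\gamma\le b$.* Write $S=S(\gamma)$ and $S'=S'(\gamma)$. If $|S|\ge k+1$, then $|S'|\ge k+1$ by (9). Assume therefore that $|S|\le k$. Then $W=G\cup S$ has at least $h$ points. By (10), $W'=G'\cup S'$ contains $W\setminus\{-m\}$.

If $-m\notin W$, this gives $|W'|\ge h$. If $s+1\notin W$ for some $s\in S$, then $s+1$ is an additional point of $W'$ by (9), and again $|W'|\ge h$. It remains to exclude the case

$$-m\in W\qquad\text{and}\qquad S+1\subset W. \tag{12}$$

Assume (12), and let $e=\max W$. Since $e+1\notin W$, we have $e\in G\setminus S$. Since $|W|\ge h>m$, we have $e\ge0$. In fact $e\ge1$. For if $0\in G$, then 0 forms an admissible pair with any other point of $G$, so that $y_0\le u$ and $0\in S$.

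No negative $i$ belongs to $G\setminus S$. Otherwise the observations at $i$ and $e$ would both lie strictly above the line $u+\gamma x$. This would give $\ell_{ie}(0)>u$, contrary to (C1). We conclude that

$$W\cap[-m:0]\subset S .$$

Starting from $-m\in W$, we apply this inclusion and $S+1\subset W$ in turn, and obtain $[-m:0]\subset S$. Thus $|S|\ge m+1\ge k+1$, a contradiction.

*Step 3: condition (C2) for $\gamma>b$.* If $y_1\le u+b$, then (11) gives $|S'(\gamma)|\ge\tilde m+1\ge k+1$. If $y_1>u+b$, then every $i\le1$ in the new window satisfies

$$y_i\ge y_1+b(i-1)>u+b+b(i-1).$$

So $S'(b)$ contains only points $i>1$, and therefore $S'(b)\subset S'(\gamma)$. Condition (C2) holds at slope $b$ by Step 2, and hence at slope $\gamma$.

Taking the infimum over $u$ gives $U_1\le U_0+b$. □

### 3.3 The necessary delay

We can now answer the question of the introduction. The lower bounds require neither equivariance nor continuity.

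**Proposition 4** *Let $k\ge1$, $0\le\tilde m\le m$ and $n\ge2k+2$.*

*a) A monotonicity preserving filter removing $k$ spikes exists if and only if $\tilde m\ge k$. In that case $T$ is one.*

*b) The minimum of $R(F)$ over all filters removing $k$ spikes is $\max\{k-\tilde m,0\}$. It is attained by an equivariant filter.*

*c) An order preserving filter removing $k$ spikes exists if and only if $\tilde m\ge2k$. In that case $T$ is one.*

**Proof of Proposition 4.** a) and b) For $\tilde m\ge k$, apply Propositions 2 and 3. Now let $e=k-\tilde m>0$, and let $F$ remove $k$ spikes. Consider $y_t=\min(t,0)$. The window at time $e$ ends at time $k$, so at most $k$ of its observations are off the line $p(t)=t$. Hence $F_e=e$. As $F_t=0$ for all large $t$, we get $R(F)\ge e$.

To attain this bound, regard the window at time $t$ as a window with target time $t-e$. It has $k$ observations after this target and $n-1-k\ge k+1$ before it. Let $T'$ be the chord filter for such a window, and put

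$$F_t=T'_{t-e}+e\tilde\beta_t,$$

where $\tilde\beta_t$ is the unweighted RM slope of the window. This filter is equivariant.

Suppose all but $k$ observations are on a line. Each observation on the line has at least $k+1$ partners on it and at most $k$ off it. So a majority of the inner medians equal the slope of the line, and so does $\tilde\beta_t$. Thus $F$ removes $k$ spikes. If all increments lie in $[0,1]$, then $T'$ has nondecreasing output and $0\le\tilde\beta_t\le1$. Hence $R(F)\le e$.

c) If $\tilde m<2k$, divide $[0:\tilde m]$ into sets $I_1$ and $I_2$ of at most $k$ points each. Let $y_i=i+1$ outside $I_1$ and $y_i=0$ on $I_1$. Let $y_i'=0$ outside $I_2$ and $y_i'=i+1$ on $I_2$. Then $y\le y'$, but removal of $k$ spikes requires $F(y)=1$ and $F(y')=0$.

If $\tilde m\ge2k$, then $d=n-2k-1\ge m$, so every admissible pair has $i\le0\le j$. Its chord value is a convex combination of $y_i$ and $y_j$. Lowering observations therefore preserves both (C1) and (C2). Hence $U$, $U^*$ and $T$ are order preserving. □

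In a centered window, order preserving filters thus remove at most $\lfloor m/2\rfloor$ spikes, about a quarter of the window. Monotonicity preserving filters can remove $m-1$, the same number as the standard RM.

### 3.4 Preservation of shifts

Call a series *piecewise linear with long pieces* if every time point belongs to a block of $m+1$ points on which the series is linear. Both the level and the slope may change arbitrarily between pieces.

**Proposition 5** *The filter $T^\circ$ satisfies (3). It leaves every piecewise linear series with long pieces unchanged.*

**Proof of Proposition 5.** For the first claim, Proposition 3 and time reflection reduce the task to proving $A_1\le A_0+b$. Put $g^+=\min(g+1,m)$, and use a second subscript for time. We show that

$$N_{g^+,1}\le N_{g,0}+b,\qquad \rho_{g^+,1}\le\rho_{g,0}. \tag{13}$$

Together with $y_1\le y_0+b$, this gives the required inequality.

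For $g<m$, deleting the first point of a block in $I$ leaves a block in $I+1$ whose roughness is no larger. For $g=m$, both roughnesses are zero. This proves the second part of (13).

For the first part, let $u>N_{g,0}$ and use the notation of (9)–(11). Then $y_0\le u$ and $y_1\le u+b$. For $\gamma>b$, (11) supplies the required block containing 1. For $\gamma\le b$, take a block $J\subset S(\gamma)$ of $g+1$ points containing 0. By (9), $J+1\subset S'(\gamma)$, which suffices if $g=m$. If $g<m$, then $-m\notin J$. By (10), $J\cup(J+1)$ is then a block of $g+2$ points in $S'(\gamma)$ containing 1. This proves (13).

For the second claim, suppose $y$ is linear on a block of $m+1$ points containing 0. This block lies in $I$, so $\rho_0=0$. As $N_0=y_0\le N_g$ for all $g$, we get $A=y_0$, and likewise $A^*=y_0$. The inner median in (8) therefore equals $y_0$. Proposition 2a) with $h=m+1$ gives $U\le y_0\le U^*$. Hence $T^\circ=y_0$. □

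With $k=m-1$, a single equivariant filter thus removes any $m-1$ spikes from a line, keeps shifts and bends between long pieces exactly, and preserves monotonicity.

### 3.5 Continuity

Lipschitz constants refer to the maximum norm on the window. The next result shows that preserving monotonicity costs nothing in this respect.

**Proposition 6**

*a) The Lipschitz constant of $T$ is*

$$\Lambda=\max\Big\{1,\ \frac{2m}{n-2k-1}-1\Big\}.$$

*No filter removing $k$ spikes has a smaller one. For $\tilde m=m$, we have $\Lambda=\max\{1,\,k/(m-k)\}$.*

*b) The Lipschitz constant of $T^\circ$ is $\Lambda^\circ=(m+k)/(m-k)$. No retrospective filter which removes $k$ spikes and leaves all piecewise linear series with long pieces unchanged has a smaller one.*

**Proof of Proposition 6.** The chord value $\ell_{ij}(0)$ has Lipschitz constant $(|i|+|j|)/(j-i)$. This equals 1 if $i\le0\le j$. For the other admissible pairs it is at most $(2m-d)/d$. Put $L=\max\{1,(2m-d)/d\}$.

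Suppose $G$ certifies $u$ for $y$, and $\|y-y'\|_\infty\le\delta$. Then $G$ certifies $u+L\delta$ for $y'$: condition (C1) holds by the choice of $L$, and the sets in (C2) can only grow. So $U$ and $U^*$ are $L$-Lipschitz. Maxima, minima and medians preserve a common Lipschitz bound, and $Z$ is 1-Lipschitz.

a) Here $d=n-2k-1$, so $L=\Lambda$. For the lower bound, constant data show that the constant is at least 1. Next let $J=[-m:-m+d]$, and divide the other $2k$ points into sets $I_1$ and $I_2$ of size $k$. Let $q$ be the line with $q(-m)=-1$ and $q(-m+d)=1$.

Let $y$ equal $q$ on $I_2$ and zero elsewhere. Let $y'$ equal zero on $I_1$ and $q$ elsewhere. These vectors differ only on $J$, and $\|y-y'\|_\infty=1$. A filter removing $k$ spikes has $F(y)=0$ and $F(y')=q(0)=2m/d-1$.

b) Here $d=m-k$, so $L=\Lambda^\circ$. Each $N_g$ is 1-Lipschitz and each $\rho_g$ is 2-Lipschitz. Thus $A$ has constant at most $1+2\kappa=\Lambda^\circ$.

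For the lower bound, let $q$ be the line with $q(k)=1$ and $q(m)=-1$. The series $y$ which is zero at negative times and equals $q$ from time 0 on has long pieces. Hence $F(y)=q(0)=\Lambda^\circ$. Let $y'$ equal $q$ on $[0:k-1]$ and zero elsewhere. Then $F(y')=0$, and the two windows are at distance 1. □

Continuity turns exact fit into a bound for noisy data. If $|y_i-p(i)|\le\delta$ for all but $k$ observations, moving these observations onto $p$ gives

$$|T(y)-p(0)|\le\Lambda\delta,\qquad |T^\circ(y)-p(0)|\le\Lambda^\circ\delta .$$

In particular, $k$ replacements cannot cause breakdown. In a centered window with $k=m-1$, both filters reach the breakdown point $\lfloor n/2\rfloor/n$ of the standard RM. This is maximal, because the breakdown point of an equivariant estimator does not exceed its exact fit point (Rousseeuw and Leroy 1987, Section 3.4).

## 4 Efficiency

For clean data in a long centered window, the bounds in (7) and (8) are rarely active, provided $k$ is slightly below its maximum.

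**Proposition 7** *Let $\tilde m=m\to\infty$ and $y_i=p(i)+\varepsilon_i$, where $p$ is a line. Let the errors be independent with a fixed symmetric distribution having finite variance and a bounded density. Suppose that*

$$\sum_i v_i^2=O\Big(\frac{\log m}{m}\Big),\qquad \frac{m-k}{\sqrt{m\log m}}\to\infty .$$

*a) Then $P(T=Z)\to1$.*

*b) If also $k\ge m/2$, then $P(T^\circ=Z)\to1$.*

**Proof of Proposition 7.** By equivariance, take $p=0$. Let $H$ be the error distribution function and $C$ a bound for its density. Put $r=m-k$ and $\eta=r/(2nC)$. Chebyshev's inequality gives $P(|Z|>\eta)=O(m\log m/r^2)\to0$.

a) We show that the empty set certifies $-\eta$ with probability tending to one. As $\gamma$ varies, membership of $j\ne0$ in $S(-\eta,\gamma)$ changes only at $\tau_j=(\varepsilon_j+\eta)/j$. These $2m$ values are almost surely distinct. Comparing $\gamma$ with a nearest $\tau_j$ gives

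$$\min_\gamma|S(-\eta,\gamma)|\ge\min_{j\ne0}X_j,\qquad X_j=\#\{i\ne j:\ \varepsilon_i\le-\eta+\tau_j i\}.$$

Given $\varepsilon_j$, the count $X_j$ is a sum of $2m$ independent indicators. Symmetry gives $\sum_{i\in I}H(\gamma i)=n/2$ for every $\gamma$. So the conditional mean of $X_j$ is at least

$$n/2-nC\eta-1=k+(r-1)/2 .$$

By Hoeffding (1963), a sum of $N$ independent indicators falls at least $x$ below its mean with probability at most $\exp(-2x^2/N)$. Therefore

$$P(U>-\eta)\le 2m\exp\{-(r-1)^2/(4m)\}\to0,$$

for any permitted $h$. The same bound holds for $P(U^*<\eta)$. Hence $U\le Z\le U^*$ with probability tending to one, which proves a).

b) It remains to show that $P(A^*\le Z\le A)\to1$. Fix $\alpha>0$. Choose $c>0$ such that $\pi=P(\varepsilon_0>c)>0$ and $P(|\varepsilon_0|>3c/2)\le\alpha$. For unbounded support, any large $c$ will do. For bounded support, take three quarters of its upper endpoint.

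With probability tending to one, each of $[1:\lfloor m/4\rfloor]$ and $[-\lfloor m/4\rfloor:-1]$ contains an error above $c$. Taking $\gamma=0$ then shows that $N_g\ge c$ for all $g\ge\lfloor m/2\rfloor$.

Except with probability at most $n(1-\pi^3)^{\lfloor m/6\rfloor}$, every block of more than $m/2$ points contains a triple with $\varepsilon_{i-1}>c$, $\varepsilon_i<-c$ and $\varepsilon_{i+1}>c$. Then $\rho_g\ge2c$ for all $g<\lfloor m/2\rfloor$.

Since $\kappa\ge1$, these events imply $A\ge\min\{c,\varepsilon_0+2c\}$. The same argument applies to $-y$. Consequently $A\ge c/2$ and $A^*\le-c/2$ with probability at least $1-\alpha-o(1)$. Finally, $Z\to0$ in probability, and $\alpha$ was arbitrary. □

The condition on $v$ covers uniform weights. It also covers, after normalization, the two schemes $1-\{i/(m+1)\}^2$ and $(1+|i|)^{-1/2}$ of Fried et al. (2007).

With uniform weights, $Z$ is the least squares estimate of the level at the center. Taking $k=m-\lceil m^{2/3}\rceil$, both filters then have asymptotic breakdown point 50% and the same limit distribution as least squares. In this sense they are fully efficient under Gaussian noise.

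## 5 Computation

Definition (5) refers to all subsets of the window, but these need not be enumerated.

**Proposition 8** *The value $U(y)$ is one of the chord values $\ell_{ij}(0)$. Both $T(y)$ and $T^\circ(y)$ can be computed with $O(n^3\log n)$ arithmetic operations and comparisons.*

**Proof of Proposition 8.** Let $u$ differ from all chord values, which include $y_0$. Put $\tau_i=(y_i-u)/i$ for $i\ne0$. For nonzero $i<j$,

$$\ell_{ij}(0)-u=\frac{ij(\tau_i-\tau_j)}{j-i}, \tag{14}$$

so the $\tau_i$ are distinct. The set $S(u,\gamma)$ consists of the negative $i$ with $\tau_i\ge\gamma$, the positive $i$ with $\tau_i\le\gamma$, and the point 0 if $y_0<u$.

Whether $u$ can be certified thus depends only on the order of the $\tau_i$ and the sign of $y_0-u$. These are constant between successive chord values. So $U$ is a chord value, and binary search finds it with $O(\log n)$ tests of such levels $u$.

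In a test we may assume $0\notin G$. For $G=\{0\}$ this follows from (6). For larger $G$ containing 0, (C1) puts 0 into every $S(u,\gamma)$. It also suffices to check (C2) in the $n$ open gaps determined by the $\tau_i$, because the set $S$ at an endpoint contains that of an adjacent gap.

By (14), condition (C1) is equivalent to the following two requirements.

1. For some $\gamma_0$ in a gap, all negative $i\in G$ have $\tau_i>\gamma_0$ and all positive $i\in G$ have $\tau_i<\gamma_0$.
2. If $i,j\in G$ have the same sign and $j-i\ge d$, then $\tau_i<\tau_j$.

Fix the gap of $\gamma_0$. For $\gamma\ge\gamma_0$, the set $G\setminus S(u,\gamma)$ consists of the negative $i\in G$ with $\tau_i<\gamma$. For $\gamma\le\gamma_0$, it consists of the positive $i\in G$ with $\tau_i>\gamma$. The negative and positive parts of $G$ can therefore be chosen independently.

For the negative part, let $\gamma$ increase from $\gamma_0$. On passing $\tau_i$ with $i<0$, we may select $i$ exactly if no previously selected index is at least $i+d$. In each gap with $|S(u,\gamma)|\le k$, at least $h-|S(u,\gamma)|$ indices must have been selected so far. Future choices depend only on the largest selected index, and a larger count is never a disadvantage.

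It is thus enough to store, for each possible largest index and for the empty selection, the greatest count among selections meeting all requirements so far. This takes $O(n)$ operations per step. The positive part is treated by reflection. With $O(n)$ steps and $n$ choices of the initial gap, a test costs $O(n^3)$ operations.

Finally, all $\rho_g$ can be found in $O(n^2)$ operations. Moreover,

$$N_g=\sup_\gamma\ \min_J\ \max_{i\in J}\,(y_i-\gamma i),$$

where $J$ runs through the blocks of $g+1$ points containing 0. The function of $\gamma$ is piecewise linear and bounded above, so its supremum is attained at one of the $O(n^2)$ chord slopes. For fixed $\gamma$ and $g\ge1$, its value is the $g$th smallest of the maxima of $y_i-\gamma i$ over the blocks $[-j:0]$ and $[0:j]$, $j=1,\dots,m$. These maxima form two sorted lists, which can be merged in $O(n)$ operations. Hence $A$ costs $O(n^3)$ operations. □

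## 6 Conclusions

For equidistant data and windows of at least $2k+2$ points, removing $k$ spikes from linear trends is compatible with preserving monotonicity exactly when the delay is at least $k$. Every online filter removing $k$ spikes overshoots the end of a linear rise by at least $k$ times its slope, so no choice of weights can repair this. The false dips of retrospective repeated medians, in contrast, are avoidable. Chord filters avoid them at the maximal breakdown point and with the smallest possible Lipschitz constant, and one version also reproduces shifts within trends.

Our efficiency result is asymptotic and concerns uncontaminated linear signals. We have not compared the filters by simulation for short windows, and our algorithm is considerably slower than those for the RM. At the largest $k$, the Lipschitz constants grow linearly with the width. Proposition 6 shows that this is unavoidable, so a smaller $k$ may be preferable in long windows.

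Proposition 1 leaves open which weighted repeated medians removing at most four spikes preserve monotonicity. We also do not know whether an equivariant filter with a high breakdown point can avoid increasing the number of local extremes of every series.

## References

Álvarez, E. E., and Yohai, V. J. (2011), "M-estimators for Isotonic Regression," arXiv:1105.5065.

Bernholt, T., Fried, R., Gather, U., and Wegener, I. (2006), "Modified Repeated Median Filters," *Statistics and Computing*, 16, 177–192.

Davies, P. L., Fried, R., and Gather, U. (2004), "Robust Signal Extraction for On-line Monitoring Data," *Journal of Statistical Planning and Inference*, 122, 65–78.

Fried, R., Bernholt, T., and Gather, U. (2006), "Repeated Median and Hybrid Filters," *Computational Statistics and Data Analysis*, 50, 2313–2338.

Fried, R., Einbeck, J., and Gather, U. (2007), "Weighted Repeated Median Smoothing and Filtering," *Journal of the American Statistical Association*, 102, 1300–1308.

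Gallagher, N. C., and Wise, G. L. (1981), "A Theoretical Analysis of the Properties of Median Filters," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 29, 1136–1141.

Gervini, D., and Yohai, V. J. (2002), "A Class of Robust and Fully Efficient Regression Estimators," *Annals of Statistics*, 30, 583–616.

Godunov, S. K. (1959), "A Difference Method for Numerical Calculation of Discontinuous Solutions of the Equations of Hydrodynamics," *Matematicheskii Sbornik*, 47, 271–306.

Hardie, R. C., and Boncelet, C. G. (1993), "LUM Filters: A Class of Rank-Order-Based Filters for Smoothing and Sharpening," *IEEE Transactions on Signal Processing*, 41, 1061–1076.

Harten, A. (1983), "High Resolution Schemes for Hyperbolic Conservation Laws," *Journal of Computational Physics*, 49, 357–393.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

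Mukerjee, H. (1988), "Monotone Nonparametric Regression," *Annals of Statistics*, 16, 741–750.

Pinelis, I. (2020), "Monotonicity Preservation Properties of Kernel Regression Estimators," arXiv:2007.01757.

Rohwer, C. (2005), *Nonlinear Smoothing and Multiresolution Analysis*, Basel: Birkhäuser.

Rousseeuw, P. J., and Leroy, A. M. (1987), *Robust Regression and Outlier Detection*, New York: Wiley.

Siegel, A. F. (1982), "Robust Regression Using Repeated Medians," *Biometrika*, 69, 242–244.

Tukey, J. W. (1975), "Mathematics and the Picturing of Data," in *Proceedings of the International Congress of Mathematicians (Vancouver, 1974)*, Vol. 2, pp. 523–531.

Tukey, J. W. (1977), *Exploratory Data Analysis*, Reading, MA: Addison-Wesley.
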